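# Chaos disappears in large-scale multi-agent learning when winners learn faster

Claude

*Autonomous unpublished manuscript*

**Abstract.** Multiplicative Weights Update (MWU) becomes chaotic in congestion games with large populations, even if the agents have different fixed learning rates or share an adaptive one. We study rates that each agent adapts to her own performance, in the spirit of Win or Learn Fast (WoLF), and show that the direction of the adaptation decides the outcome. If losing agents learn slightly faster, Li–Yorke chaos survives. If they learn slightly slower, by an arbitrarily small margin, the last iterate converges to the set of Wardrop equilibria. This holds in every non-atomic congestion game with nondecreasing Lipschitz costs, for every population size and base learning rate, provided the initial beliefs are diffuse. The rule is deterministic and its rates do not decay. For linear costs and demand $N$, the normalized equilibrium gap summed over all rounds is $O(\log N)$. For $N$ individual agents who sample their routes, its long-run expected average is $O(\log N/N)$, against $\Omega(1)$ for standard MWU. The proofs use volume expansion, usually evidence of chaos, to force convergence.

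## 1. Introduction

MWU and its relatives reach equilibrium in congestion games when their learning rates vanish or are tuned to the scale of the costs [8, 12, 13, 22]. Costs grow with the population, so any fixed rate is eventually too large. MWU then becomes chaotic already with two routes [9, 18], as do other regularized learning rules [2]; see [17, 19] for recent developments. Chaos survives fixed heterogeneity among the agents [4]. Discounting the past can replace it with a cycle, but the equilibrium still loses stability [3].

A classical remedy for instability in small games is the WoLF principle of Bowling and Veloso [5], under which an agent speeds up when she does badly. Vlatakis-Gkaragkounis, Metaxas, Flokas and Piliouras [21] asked whether such adaptation scales to large populations. They proved that Li–Yorke chaos persists for a family of adaptive rates. In their model, however, all agents share one strategy and one rate. This leaves out the central feature of WoLF, that winners and losers learn at different speeds, and it leaves the following question open:

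> *Can agents who keep large learning rates, and adjust them slightly according to their own performance, bring an arbitrarily large population to equilibrium?*

**Our approach.** We consider arbitrary congestion games. Each agent has her own base rate, which may be multiplied by any bounded shared adaptive factor, such as that of [21]. She then multiplies it by $g(r)$, where $r$ is her regret in the current round. An increasing $g$ is a smooth form of WoLF. We call the rule with decreasing $g$ *Win and Learn Fast* (WaLF).

**Our main results.** The answer is yes, once the direction of WoLF is reversed.

- Under WaLF, every diffuse population converges to equilibrium in every game, however large the base rates are (Theorem 1). Each agent's rate returns to its unadjusted value.
- The total deviation from equilibrium is logarithmic in the parameters, including the population size (Theorem 2).
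- A finite population of $N$ agents stays within $O(\log N/N)$ of equilibrium on average (Theorem 3).
- Under WoLF, heterogeneous populations remain Li–Yorke chaotic, and finite ones stay a constant distance from equilibrium on average (Theorem 4).

We know of no earlier deterministic adaptive rule that makes MWU converge in this regime.

**Our techniques.** Under WaLF, an agent's update expands volume in the space of beliefs by an amount that controls how far her strategy moves (Lemma 1). That movement in turn controls the equilibrium gap (Lemma 2). If the accumulated gap is $G$, volume must therefore grow exponentially in $G$. A confinement lemma shows that the available volume is only polynomial in $G$ (Lemma 5), so $G$ is bounded. The expansion estimate holds for every cost sequence, which lets us handle finite populations by summing over all possible histories.

Comparing exponential volume growth with polynomial room is an idea of Cheung and Piliouras [6, 7], who used volume to prove instability of the joint dynamics of two players. We apply it to one agent at a time. That widely dispersed beliefs can stabilize a population is known from minority games [16]; here the learning rule creates the dispersion. Learning more from good outcomes than from bad ones has also been observed in human subjects [14].

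## 2. Problem setup and preliminaries

### 2.1. Li–Yorke chaos

Let $x_n(z)$ be the orbit with initial condition $z$. A set is *scrambled* if any two distinct elements $z,z'$ satisfy
$$\liminf_n|x_n(z)-x_n(z')|=0<\limsup_n|x_n(z)-x_n(z')|.$$
The dynamics are *Li–Yorke chaotic* [15] if there is an uncountable scrambled set.

### 2.2. Congestion games

There are $d$ resources and finitely many commodities, of total mass one. Each commodity has a set of routes, which we identify with their incidence vectors $v\in\{0,1\}^d$. Resource $e$ has a nondecreasing $L$-Lipschitz cost $\ell_e:[0,1]\to[0,\infty)$. A load $f\in[0,1]^d$ produces the cost vector $\ell(f)=(\ell_e(f_e))_e$. The population size is absorbed into the costs, as in $\ell_e(t)=\gamma_eNt$. Fix any positive *cost scale*
$$K\ge\max\Big\{\sum_e\ell_e(1),\ dL\Big\}.$$

A Wardrop equilibrium is a flow that uses only cheapest routes. Equivalently, it minimizes the convex potential $\Phi(f)=\sum_e\int_0^{f_e}\ell_e$ [1]. Fix one, with load $f^*$ and costs $c^*=\ell(f^*)$, and define
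$$\operatorname{Gap}(f)=\langle \ell(f),f-f^*\rangle\ \ge\ \Phi(f)-\Phi(f^*)\ \ge\ 0.$$

The *two-route game* of [9, 21] has costs $\gamma_1Nx$ and $\gamma_2N(1-x)$, and equilibrium $b=\gamma_2/(\gamma_1+\gamma_2)$. For it we take $K=2N(\gamma_1+\gamma_2)$, so that $\operatorname{Gap}/K=(x-b)^2/2$.

### 2.3. Multiplicative Weights Update

An agent's *type* $\theta$ consists of her commodity, a positive prior $\pi$ on its routes, and a base rate $\eta(\theta)\in[\eta_{\min},\eta_{\max}]\subset(0,\infty)$. Her *belief* is a vector $w\in\mathbb R^d$, and she uses route $v$ with probability
$$p_v(w)=\pi_v\exp\big(-\langle v,w\rangle-\Psi(w)\big),\qquad \Psi(w)=\log\sum_u\pi_ue^{-\langle u,w\rangle}.$$
Her expected load is $q(w)=-\nabla\Psi(w)$, and $\nabla^2\Psi(w)$ is the covariance matrix of her route.

In round $n$ the population produces a load $f_n$. Every agent observes $c_n=\ell(f_n)$ and sets $w_{n+1}=w_n+\eta_nc_n$. This is MWU with rate $\eta_n$.

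### 2.4. Dynamic learning rate model

Let $\lambda_n\in[1,\kappa]$ be an arbitrary function of the public history $f_0,\dots,f_n$. An agent's *nominal rate* is $\bar\eta_n=\lambda_n\eta(\theta)$. It is at most $\eta_+:=\kappa\eta_{\max}$.

Write $\hat c_{n,v}=\langle v,c_n\rangle-\min_u\langle u,c_n\rangle$, with the minimum over the agent's routes. Her cue $r_n(w)$ is either the *mean regret* or the *mix regret*, defined respectively by
$$s_n(w)=\sum_vp_v(w)\hat c_{n,v}\qquad\text{and}\qquad-\frac1{\bar\eta_n}\log\sum_vp_v(w)e^{-\bar\eta_n\hat c_{n,v}}.$$
The second is the mix loss of online learning [10], and can be read off the normalizing constant of the nominal update. In both cases $0\le r_n\le s_n\le K$. The agent's rate is
$$\eta_n(w)=\bar\eta_n\,g(r_n(w)),\qquad g\in C^1[0,K],\quad g(0)=1.\tag{1}$$

**Definition 1.** Let $0<\varepsilon\le1/4$. Rule (1) is

- *$\varepsilon$-WaLF* if $-\frac1{4K}\le g'\le-\frac{\varepsilon}{K}$;
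- *$\varepsilon$-WoLF* if $0\le g'\le\frac\varepsilon K$.

The basic examples are $g(r)=1\mp\varepsilon r/K$, which change the rate by at most a fraction $\varepsilon$. Every WaLF rule has $3/4\le g\le1$. The model of [21] is the case of identical agents with $g\equiv1$.

### 2.5. Populations

A *continuum population* is a probability distribution of $(\theta,w_0)$. Its load is $f_n=\operatorname{avg}q(w_n)$, where $\operatorname{avg}$ is the average over agents. Finite populations are introduced in Section 5.2. Put $H=\max_v\log(1/p_v(w_0))$.

**Definition 2.** A population is *diffuse* if $\operatorname{avg}H<\infty$ and $w_0$ has a density conditionally on the type. It is *$M$-spread* if, in addition, the priors are uniform, $w_0\in[0,1]^d$, and these densities are at most $M^d$.

For example, beliefs distributed uniformly on a subcube of side $1/M$ are $M$-spread. Since a commodity has at most $2^d$ routes, an $M$-spread population has $H\le2d$.

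## 3. Volume expansion for a fixed cost sequence

Throughout Sections 3–5 the rule is $\varepsilon$-WaLF. In this section we fix a type and an *arbitrary* sequence of loads, which determines $c_n$ and $\lambda_n$. The agent's update is then the map
$$T_n(w)=w+\eta_n(w)c_n.$$
For a set $Q$ of initial beliefs, let $Q_n=T_{n-1}\circ\dots\circ T_0(Q)$. We measure the movement of her strategy by
$$\omega_n(w)=\frac{\operatorname{KL}\big(p(w)\,\|\,p(T_nw)\big)}{\bar\eta_n},\qquad V_n(w_0)=\sum_{k<n}\omega_k(w_k).$$

With $\psi(t)=\Psi(w+tc_n)$ and $\eta=\eta_n(w)\le\bar\eta_n$, we have
$$\bar\eta_n\omega_n=\psi(\eta)-\psi(0)-\eta\psi'(0)=\eta s_n+\log\sum_vp_ve^{-\eta\hat c_{n,v}}.$$
Taylor's formula, together with $\log t\le t-1$ and $e^{-t}\le1-t+t^2/2$ for $t\ge0$, gives
$$0\le\omega_n\le K,\qquad \omega_n\le\int_0^{\bar\eta_n}\psi''(t)\,dt,\qquad \omega_n\le\frac{\eta_+}2\sum_vp_v\hat c_{n,v}^2.\tag{2}$$

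Up to a term independent of $w$, the cue equals $-\int_0^1\psi'(t\rho)\,dt$, where $\rho=0$ for mean regret and $\rho=\bar\eta_n$ for mix regret. Hence
$$\nabla\eta_n(w)=\bar\eta_n\,|g'(r_n(w))|\int_0^1\nabla^2\Psi(w+t\rho c_n)\,c_n\,dt.\tag{3}$$
In particular $\langle\nabla\eta_n,c_n\rangle\ge0$. This is where the sign of $g'$ matters.

Set $\chi=\varepsilon/(2K)$ for mix regret and $\chi=\varepsilon e^{-\eta_+K}/(2K)$ for mean regret.

**Lemma 1 (Volume Expansion).** For every axis-parallel cube $Q$ of side $S$,
$$\int_Qe^{\chi V_n(w)}\,dw\ \le\ \operatorname{vol}(Q_n)\ \le\ (S+\eta_+Kn)^d.$$

*Proof.* If $c_n=0$, then $T_n$ is the identity. Otherwise $T_n$ preserves each line parallel to $c_n$, and by (3) it is strictly increasing on that line. So $T_n$ is injective. Its derivative is $I+c_n\nabla\eta_n^{\top}$, and therefore
$$\det DT_n=1+\langle\nabla\eta_n,c_n\rangle\ge1+\frac{\varepsilon\bar\eta_n}K\int_0^1\psi''(t\rho)\,dt.$$

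For mix regret, (2) shows that this is at least $1+2\chi\omega_n$. For mean regret, note that $p_v(w+tc_n)\le e^{tK}p_v(w)$. A variance is the least mean squared deviation from a constant, so $\psi''(t)\le e^{tK}\psi''(0)$. Then (2) again gives $\det DT_n\ge1+2\chi\omega_n$.

Since $2\chi\omega_n\le1$, we obtain $\det DT_n\ge e^{\chi\omega_n}$. The first inequality follows by a change of variables. The second holds because each coordinate increases by between $0$ and $\eta_+K$ in each round. ∎

## 4. Fundamental properties of the population dynamics

### 4.1. Movement controls the gap

Let $\delta_v=\langle v,c^*\rangle-\min_u\langle u,c^*\rangle$, with the minimum over the commodity of $v$. Call $v$ *inferior* if $\delta_v>0$. Let $\delta$ be the least positive $\delta_v$, with $\delta=1$ if no route is inferior. Define
$$m(w)=\sum_vp_v(w)\delta_v,\qquad A_n=\langle c_n-c^*,f_n-f^*\rangle,\qquad \xi_n=\|c_n-c^*\|_1\le K.$$
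The costs are nondecreasing and $L$-Lipschitz, so
$$\|c_n-c^*\|_2^2\le LA_n,\qquad \xi_n^2\le KA_n.\tag{4}$$
Also $\hat c_{n,v}\le\delta_v+\xi_n$ and $\delta_v\le K$. Consequently
$$s_n\le m+\xi_n,\qquad s_n^2\le\sum_vp_v\hat c_{n,v}^2\le2K(m+A_n).\tag{5}$$

For a given agent, let $p^*$ be the equilibrium route distribution of her commodity, and let $q^*$ be its expected load.

**Lemma 2.** Along any sequence of loads, every agent satisfies
$$\sum_{k<n}\lambda_k\Big[\langle c_k,q(w_k)-q^*\rangle-\tfrac12\big(m(w_k)+A_k\big)\Big]\le\frac H{\eta_{\min}}+\kappa V_n.$$

*Proof.* Let $D_k=\operatorname{KL}(p^*\|p(w_k))$ and $Z_k=\langle c_k,q(w_k)-q^*\rangle$. Up to a constant, $D_k$ equals $\langle q^*,w_k\rangle+\Psi(w_k)$. Hence
$$D_{k+1}-D_k=\bar\eta_k\big(\omega_k-g(r_k)Z_k\big).$$
Sum over $k$ and divide by $\eta(\theta)$. Since $D_0\le H$ and $D_n\ge0$,
$$\sum_{k<n}\lambda_kg(r_k)Z_k\le H/\eta_{\min}+\kappa V_n.$$
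Now $Z_k\le s_k$ and $0\le1-g(r_k)\le s_k/(4K)$. Thus $g(r_k)Z_k\ge Z_k-s_k^2/(4K)$, and (5) completes the proof. ∎

For the rest of this section the population is a diffuse continuum. Let $G_n=\sum_{k<n}\operatorname{Gap}(f_k)$. Because the equilibrium uses no inferior route,
$$\operatorname{avg}m(w_k)=\langle c^*,f_k-f^*\rangle,\qquad \operatorname{Gap}(f_k)=A_k+\operatorname{avg}m(w_k).$$
In particular $\sum_{k<n}A_k\le G_n$. The bracket in Lemma 2 averages to $\operatorname{Gap}(f_k)/2\ge0$, and $\lambda_k\ge1$, so
$$G_n\le\frac{2\operatorname{avg}H}{\eta_{\min}}+2\kappa\operatorname{avg}V_n.\tag{6}$$

### 4.2. Cesàro convergence & extinction of inferior routes

**Lemma 3.** $G_n=o(n)$.

*Proof.* Apply Lemma 1 to the loads that the population actually produces. For every type, cube $Q$ and $t>0$,
$$\operatorname{vol}\{w\in Q:V_n(w)\ge tn\}\le e^{-\chi tn}(S+\eta_+Kn)^d\to0.$$
Given the type, $w_0$ has a density, and a large cube carries nearly all its mass. Hence $V_n/n\to0$ in measure over the population. Since $V_n/n\le K$, we get $\operatorname{avg}V_n=o(n)$. Now use (6). ∎

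Put $\nu=\eta_{\min}\delta/2$. By (4) and Cauchy–Schwarz,
$$\sum_{k\le n}\xi_k\le\sqrt{(n+1)KG_{n+1}}.\tag{7}$$
Lemma 3 therefore provides an $n_1$ such that
$$\eta_+\sum_{k\le n}\xi_k\le\frac{\nu n}4\qquad\text{for all }n\ge n_1.\tag{8}$$

For each commodity fix a route $u$ that is not inferior, and set
$$F(w)=\sum_{v\text{ inferior}}\frac{p_v(w)}{p_u(w)}.$$
This function bounds the probability of using an inferior route. It is a sum of exponentials of affine functions, so it is convex.

**Lemma 4 (Extinction).** For every agent, $n\ge n_1$ and $0\le t\le\eta_+$, we have $F(w_n+tc_n)\le e^{H-\nu n}$.

*Proof.* If $v$ is inferior, then $\langle v-u,c_k\rangle\ge\delta-\xi_k$. Thus
$$\langle v-u,\ w_n+tc_n-w_0\rangle\ge\tfrac34\eta_{\min}\delta n-\eta_+\sum_{k\le n}\xi_k\ge\nu n.$$
The claim follows because $F(w_0)\le e^H$. ∎

### 4.3. Confinement

The upper bound in Lemma 1 grows with time, so it leaves room for infinitely many rare bursts of instability. The next lemma replaces time by the accumulated gap. Beliefs drift in the direction $c^*$, and $Q_n$ may be sheared along that direction, but the shear contributes little volume. The proof is in Appendix A.

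**Lemma 5 (Confinement).** Fix a type and a closed cube $Q$ of side $S$, and let $H_Q=\max_QH$. Choose $n_0\ge n_1$ such that
$$\eta_+K\sum_{k\ge n_0}e^{H_Q/2-\nu k/4}\le1,\tag{9}$$
and put $D=dS+\eta_+Kn_0$. Then for all $n\ge n_0$,
$$\operatorname{vol}(Q_n)\le(2D+1+\eta_+G_n)^d.$$

## 5. Convergence when winners learn faster

### 5.1. Continuum populations

**Theorem 1.** Consider any congestion game as in Section 2.2, any base rates and any shared factors $\lambda_n\in[1,\kappa]$. If a diffuse population uses a WaLF rule, with either cue, then
$$\sum_{n=0}^\infty\operatorname{Gap}(f_n)<\infty.$$
In particular $c_n\to c^*$, and the flow converges to the set of Wardrop equilibria. If the costs are strictly increasing, then $f_n\to f^*$. Moreover, $\eta_n/\bar\eta_n\to1$ for every agent.

*Proof.* Suppose that $G_n\to\infty$. By Lemmas 1 and 5, for every type, cube $Q$ and $t>0$,
$$\operatorname{vol}\{w\in Q:V_n(w)\ge tG_n\}\le e^{-\chi tG_n}(2D+1+\eta_+G_n)^d\to0.$$
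As in Lemma 3, it follows that $V_n/G_n\to0$ in measure over the population.

By (2) and (5),
$$V_n\le\eta_+K\Big(G_n+\sum_km(w_k)\Big).$$
Lemma 4 gives
$$\sum_km(w_k)\le K\Big(n_1+\sum_k\min\{1,e^{H-\nu k}\}\Big)\le K\Big(n_1+1+\frac{H+1}\nu\Big).$$
Since $H$ is integrable, the functions $V_n/G_n$ have a common integrable bound once $G_n\ge1$. Dominated convergence yields $\operatorname{avg}V_n=o(G_n)$, which contradicts (6). So the gaps are summable.

Now (4) gives $c_n\to c^*$, which implies $f_n\to f^*$ for strictly increasing costs. Also $\Phi(f_n)\to\Phi(f^*)$, so every limit point of the flow is an equilibrium. Finally, $r_n\le m(w_n)+\xi_n\to0$ for every agent, so $g(r_n)\to1$. ∎

For mix regret the same argument gives a quantitative bound. It depends on the number of resources, not on the number of routes.

**Theorem 2.** Suppose that an $M$-spread population uses an $\varepsilon$-WaLF rule with mix regret. Let
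$$\Lambda=\max\{2,\ d,\ \kappa,\ M,\ K,\ \eta_{\max},\ 1/\eta_{\min},\ 1/\varepsilon,\ 1/\delta\}.$$
Then, for an absolute constant $C$,
$$\sum_{n=0}^\infty\frac{\operatorname{Gap}(f_n)}K\le\frac{4d}{\eta_{\min}K}+\frac{C\kappa d}{\varepsilon}\log\Lambda.$$

*Proof.* Take $Q=[0,1]^d$, so that $H_Q\le2d$. Suppose that $\operatorname{vol}(Q_n)\le S_n^d$ for every type. Lemma 1 and Jensen's inequality give $\chi\operatorname{avg}V_n\le d\log(MS_n)$. By (6),
$$G_n\le\frac{4d}{\eta_{\min}}+\frac{4\kappa dK}\varepsilon\log(MS_n).\tag{10}$$

First take $S_n=1+\eta_+Kn$. Then $G_n\le\Lambda^{O(1)}\log(n+2)$, where all implied constants are absolute. By (7), condition (8) holds with $n_1\le\Lambda^{O(1)}$. Condition (9) then holds for all types with a common $n_0\le\Lambda^{O(1)}$.

For $n\ge n_0$, Lemma 5 now allows $S_n=\Lambda^{O(1)}(1+G_n)$. Since $\log(1+G)\le\sqrt G$, inequality (10) implies $G_n\le\Lambda^{O(1)}$. Substituting this bound back into (10) proves the theorem. ∎

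For linear costs $\ell_e(t)=\gamma_eNt$, we may take $K$ proportional to $N$, and $1/\delta$ stays bounded as $N$ grows. With the other parameters fixed, the bound is $O(\log N)$. In the two-route game it reads
$$\sum_{n=0}^\infty(x_n-b)^2=O(\log N).$$

### 5.2. Finite populations

Now let there be $N$ agents of mass $1/N$, with fixed types and uniform priors. Their initial beliefs are independent, lie in $[0,1]^d$, and have densities at most $M^d$. In each round they sample their routes independently, $f_n$ is the realized load, and everyone observes $c_n=\ell(f_n)$. This is the bulletin board feedback of [12]. The gap refers to the non-atomic game with the same commodity masses.

**Theorem 3.** Under an $\varepsilon$-WaLF rule with mix regret, for all $N$ and $T$,
$$\frac1T\sum_{n<T}\frac{\mathbb E\operatorname{Gap}(f_n)}K\le\frac{8d}{\eta_{\min}KT}+\frac\kappa N+\frac{8\kappa d}\varepsilon\left(\frac{\log\big(M(1+\eta_+KT)\big)}T+\frac{\log(N+1)}N\right).$$

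As $T\to\infty$, the right side tends to $O(\kappa d\log(N+1)/(\varepsilon N))$, whatever the base rates are.

*Proof.* Let $\bar V_T=\frac1N\sum_iV_T^i$, where $i$ indexes the agents. There are at most $(N+1)^{dT}$ possible load histories $\mathbf f=(f_0,\dots,f_{T-1})$. For a fixed history, the quantity $V_T^{i,\mathbf f}$ of Section 3 depends only on $w_0^i$. The realized history is one of these, so independence and Lemma 1 give
$$\mathbb E\,e^{\chi N\bar V_T}\le\sum_{\mathbf f}\prod_i\mathbb E\,e^{\chi V_T^{i,\mathbf f}}\le(N+1)^{dT}\big(M(1+\eta_+KT)\big)^{dN}.$$
By Jensen's inequality,
$$\mathbb E\bar V_T\le\frac{2dK}\varepsilon\left(\log\big(M(1+\eta_+KT)\big)+\frac{T\log(N+1)}N\right).\tag{11}$$

Let $\bar f_k=\operatorname{avg}q(w_k)$, which is the conditional mean of $f_k$. Put $B_k=\operatorname{avg}m(w_k)=\langle c^*,\bar f_k-f^*\rangle\ge0$. The bracket in Lemma 2 averages to
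$$\tfrac12(A_k+B_k)+\langle c_k-c^*,\bar f_k-f_k\rangle\ \ge\ \tfrac14(A_k+B_k)-L\|\bar f_k-f_k\|_2^2,$$
where we used (4) and Young's inequality.

We have $\mathbb E(A_k+B_k)=\mathbb E\operatorname{Gap}(f_k)$. Independent sampling gives $L\,\mathbb E\|\bar f_k-f_k\|_2^2\le Ld/(4N)\le K/(4N)$. Lemma 2 therefore yields
$$\frac14\sum_{k<T}\mathbb E\operatorname{Gap}(f_k)\le\frac{2d}{\eta_{\min}}+\frac{\kappa KT}{4N}+\kappa\,\mathbb E\bar V_T.$$
Insert (11) and multiply by $4/(KT)$. ∎

## 6. Chaos when losers learn faster

We now show that convergence fails when the adaptation has the opposite sign. Consider the two-route game with a common base rate $\eta$, with $\lambda_n\equiv1$, and with an $\varepsilon$-WoLF rule. Standard MWU is included as the case $g\equiv1$. Put $a=\eta N(\gamma_1+\gamma_2)$. An agent's log-odds $y=\log(p_1/p_2)$ evolve by
$$y_{n+1}=y_n-a(x_n-b)\,g(r_n(y_n)).$$

Let $\bar x_n$ be the average probability of the first route, which equals $x_n$ in a continuum population. Write $X_n=\operatorname{logit}\bar x_n-\operatorname{logit}b$. The *width* of a population is the diameter of its set of log-odds. The following lemma is proved in Appendix B.

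**Lemma 6.** Suppose that the initial width is at most $W$. With either cue, the width stays at most $\max\{W,\varepsilon a\}$. With mix regret it stays at most $W$, and
$$\frac{X_n-X_{n+1}}{x_n-b}\ge e^{-W}a\qquad\text{whenever }x_n\ne b.$$

**Theorem 4.** Fix $\eta$, $W$ and $\gamma_1\ne\gamma_2$, and let $\varepsilon=\frac16\min\{b,1-b,|\frac12-b|\}$. For all sufficiently large $N$, every $\varepsilon$-WoLF rule with mix regret has the following properties.

1. Let a continuum population start from $y_0=z+Y$, where $Y$ has any fixed law on $[0,W]$. The flows $x_n(z)$, $z\in\mathbb R$, are Li–Yorke chaotic.
2. The flow $x_n(z)$ converges only if it equals $b$ at some finite time. If $g$ is affine, this happens for only countably many $z$.
3. Every finite population of $N$ agents with initial width at most $W$ satisfies $\mathbb E[(x_n-b)^2+(x_{n+1}-b)^2]\ge\varepsilon^2$ for all $n$.

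Part 1 adapts the tracking construction of [21]. Here the rates need not converge.

*Proof.* By symmetry, assume $b<1/2$. Choose $R>0$ so that $X_n\le-R$ forces $\bar x_n\le\varepsilon$, and $X_n\ge R$ forces $\bar x_n\ge1-\varepsilon$. Take $N$ so large that $\varepsilon a\ge\max\{W,2R\}$, and that $e^{-W}a|\bar x_n-b|\ge3|X_n|$ whenever $|X_n|\le R$. For a continuum population, Lemma 6 then gives
$$0<|X_n|\le R\quad\Longrightarrow\quad X_{n+1}/X_n\le-2.\tag{12}$$

*Part 1.* At all times, every agent's log-odds are within $\varepsilon a$ of $\operatorname{logit}x_n$. Since $1\le g\le1+\varepsilon$,
$$|X_{n+1}-X_n+a(x_n-b)|\le3\varepsilon a.$$
By the choice of $\varepsilon$, this implies
$$\begin{aligned}
X_n=R&\ \Longrightarrow\ X_{n+1}\le-a(1-b-5\varepsilon)\le-a/2,\\
X_n\in\{-R,-2R\}&\ \Longrightarrow\ X_{n+1}\ge a(b-5\varepsilon)\ge R,\\
X_n=-a/2&\ \Longrightarrow\ X_{n+1}\le-a(\tfrac12-b-3\varepsilon)\le-R.
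\end{aligned}\tag{13}$$

Let $I_k=[-2^{-k}R,2^{-k}R]$ and $J=[-a/2,-2R]$. Write $U\to U'$ if, for every $n$ and every compact interval $P$ of parameters, $X_n(P)=U$ implies $X_{n+1}(P)\supseteq U'$. Each $X_n$ is continuous in $z$. By (12), (13) and the intermediate value theorem, for all $k\ge0$,
$$I_0\to J,\qquad J\to I_0,\qquad I_0\to I_k,\qquad I_{k+1}\to I_k.$$

If $X_{n+1}(P)\supseteq U'$, then some compact subinterval of $P$ is mapped exactly onto $U'$. Also, $X_0$ maps $\mathbb R$ onto $\mathbb R$. By nested intervals, every infinite chain of these arrows is followed by $X_n(z)$ for some $z$.

Concatenate the blocks
$$I_k,\ I_{k-1},\ \dots,\ I_0,\ U_k,\ I_0\qquad(k=1,2,\dots),$$
where each $U_k\in\{I_0,J\}$ is chosen freely. There is an uncountable family of choices $(U_k)$ that pairwise differ infinitely often: encode each binary sequence by listing all its prefixes. Select one $z$ for each member of the family. Any two of the resulting orbits lie in $I_k$ together at the start of block $k$, so their distance has limit inferior zero. Infinitely often one lies in $I_0$ while the other lies in $J$, so the limit superior is positive.

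*Part 2.* A limit above $b$ would send all log-odds to $-\infty$, which is contradictory, and the case of a limit below $b$ is symmetric. By (12), convergence to $b$ requires $X_n=0$ for some $n$.

Suppose that $g$ is affine. The open sets $O_n=\{z:X_n(z)\ne0\}$ decrease with $n$, and $O_0$ omits exactly one point. On a component of $O_n$, the signs of $X_0,\dots,X_n$ are constant, so $X_{n+1}$ is real analytic there. By (12), it is nonzero near a finite endpoint of the component. It therefore has countably many zeros in the component, and the claim follows.

*Part 3.* Condition on the state at the start of round $n$. If $|X_n|\ge R$, then
$$\mathbb E(x_n-b)^2\ge(\bar x_n-b)^2\ge25\varepsilon^2.$$
Otherwise, all agents' probabilities lie in a compact subinterval of $(0,1)$ that does not depend on $N$. The event $|x_n-b|\le2Re^W/a$ confines $Nx_n$ to an interval of bounded length. By the Berry–Esseen theorem [11, 20], its probability is $O(N^{-1/2})$, and hence at most $1/2$ for large $N$. Outside this event, Lemma 6 gives $|X_{n+1}|\ge R$. Thus $\mathbb E(x_{n+1}-b)^2\ge25\varepsilon^2/2$. ∎

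The implications (13) use only the width bound $\varepsilon a$, so they also hold for mean regret. With that cue too, every itinerary in $\{I_0,J\}$ without two consecutive $J$'s is realized.

Some initial diversity is also necessary in Theorem 1. Identical agents remain identical under rule (1). Their WaLF rates are at least $3\eta/4$, so for large $N$ the equilibrium repels them as in (12).

## 7. Conclusion

Adaptive learning rates can stabilize arbitrarily large congestion games without becoming small. When losers learn slightly faster, the population stays together and keeps overshooting. When winners learn slightly faster, each oscillation spreads the agents' beliefs, and this can continue only while the accumulated gap stays bounded.

The results have three limitations. The rule needs an upper estimate of the cost scale to keep the slope of $g$ small. The efficient bounds are proved only for mix regret. For finite populations, the guarantee concerns time averages rather than the last iterate. It would be interesting to remove each of these restrictions.

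## Appendix A. Omitted proofs of Section 4

*Proof of Lemma 5.* Put $\zeta_k=e^{(H_Q-\nu k)/2}$. By (9), we have $\eta_+K\sum_{k\ge n_0}\zeta_k\le1$. Take two trajectories $w_k,w_k'$ starting in $Q$, and let $\Delta_k=w_k-w_k'$. Then $\|\Delta_{n_0}\|_1\le D$, and
$$\Delta_{k+1}=\Delta_k+\big(\eta_k(w_k)-\eta_k(w_k')\big)c_k.\tag{14}$$
We bound the projection of $Q_n$ orthogonal to $c^*$, and then its sections parallel to $c^*$.

*Step 1: the projection.* For $k\ge n_0$, Lemma 4 gives $m\le K\min\{1,\zeta_k^2\}\le K\zeta_k$ on $Q_k$. By (5), both cues lie in $[0,K\zeta_k+\xi_k]$. Using $\xi_k\le K$ and (4),
$$|\eta_k(w_k)-\eta_k(w_k')|\,\|c_k-c^*\|_1\le\frac{\eta_+}{4K}(K\zeta_k+\xi_k)\xi_k\le\frac{\eta_+}4(K\zeta_k+A_k).$$
Summing (14) shows that $\Delta_n$ is within distance $D+1+\eta_+G_n$ of $\mathbb Rc^*$. So the orthogonal projection of $Q_n$ onto $(c^*)^\perp$ lies in a cube of that side. If $c^*=0$, this proves the lemma. Assume from now on that $c^*\ne0$.

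*Step 2: gradient bounds.* Let $k\ge n_0$, $w\in\operatorname{conv}Q_k$ and $0\le t\le\eta_+$. By Lemma 4 and the convexity of $F$, a route $v$ drawn from $p(w+tc_k)$ is inferior with probability at most $\zeta_k^2$.

For every $z\in\mathbb R^d$, the standard deviation of $\langle v,z\rangle$ is at most $\|z\|_1$. If $z\in\mathbb Rc^*$, it is at most $\zeta_k\|z\|_1$, because $\langle v,z\rangle$ is constant on the routes that are not inferior. Hence the standard deviation of $\langle v,c_k\rangle$ is at most $\min\{K,K\zeta_k+\xi_k\}$. Applying Cauchy–Schwarz to the covariance in (3) gives
$$K|\langle\nabla\eta_k(w),z\rangle|\le\begin{cases}\frac14\eta_+(K\zeta_k+\xi_k)\|z\|_1&\text{for all }z,\\[2pt] \frac14\eta_+K\zeta_k\|z\|_1&\text{for }z\in\mathbb Rc^*.\end{cases}\tag{15}$$

*Step 3: the sections.* Suppose that $z:=\Delta_n\in\mathbb Rc^*$. Let $h_k$ be the average of $\nabla\eta_k$ over the segment $[w_k',w_k]$. It satisfies (15), and $\langle h_k,c_k\rangle\ge0$. Equation (14) reads $\Delta_{k+1}=\Delta_k+\langle h_k,\Delta_k\rangle c_k$. It follows that
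$$\langle h_k,\Delta_{k+1}\rangle=(1+\langle h_k,c_k\rangle)\langle h_k,\Delta_k\rangle,$$
and therefore $\|\Delta_{k+1}-\Delta_k\|_1\le K|\langle h_k,\Delta_{k+1}\rangle|$.

Put $t_k=\|\Delta_k-z\|_1$, so that $t_n=0$. Writing $\Delta_{k+1}=(\Delta_{k+1}-z)+z$ and using (15), we obtain
$$t_k\le\Big(1+\tfrac14\eta_+(K\zeta_k+\xi_k)\Big)t_{k+1}+\tfrac14\eta_+K\zeta_k\|z\|_1.$$
By (8) and (9), the product of the factors in parentheses over the indices $n_0,\dots,k-1$ is at most $e^{1/4+\nu k/4}$. Iterating backwards and using (9) again,
$$t_{n_0}\le\frac{e^{1/4}}4\|z\|_1\,\eta_+K\sum_{k\ge n_0}\zeta_ke^{\nu k/4}\le\frac12\|z\|_1.$$
Hence $\|z\|_1\le2\|\Delta_{n_0}\|_1\le2D$.

Every line parallel to $c^*$ thus meets $Q_n$ in a set of diameter at most $2D$. By Step 1 and Fubini's theorem,
$$\operatorname{vol}(Q_n)\le2D\,(D+1+\eta_+G_n)^{d-1}\le(2D+1+\eta_+G_n)^d.\qquad∎$$

## Appendix B. Omitted proofs of Section 6

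*Proof of Lemma 6.* Write the update as $y\mapsto y-\phi(y)$, where $\phi(y)=a(x_n-b)g(r_n(y))$. Either cue increases with $y$ if $x_n>b$ and decreases with $y$ if $x_n<b$. Thus $\phi$ is nondecreasing, and its oscillation is at most $\varepsilon a$. For $y>y'$, the difference after the update therefore lies in $[-\varepsilon a,\,y-y']$. This proves the first claim.

Let $\sigma(y)=1/(1+e^{-y})$. For mix regret,
$$r_n'(y)=\frac{\sigma(y)-\sigma\big(y-a(x_n-b)\big)}\eta.$$
Hence $0\le\phi'\le\varepsilon a/(\eta K)\le1$, and the width cannot increase.

Finally, suppose that $x_n>b$, and let $\mu(t)=\operatorname{avg}\sigma(y_n-t)$. Across a population of width at most $W$, the values $1-\sigma(y_n-t)$ differ by a factor of at most $e^W$. Therefore
$$-\mu'(t)=\operatorname{avg}\big[\sigma(y_n-t)\big(1-\sigma(y_n-t)\big)\big]\ge e^{-W}\mu(t)\big(1-\mu(t)\big),$$
that is, $(\operatorname{logit}\mu)'\le-e^{-W}$. Since $g\ge1$, we have $\bar x_{n+1}\le\mu(a(x_n-b))$. It follows that $X_{n+1}\le X_n-e^{-W}a(x_n-b)$. The case $x_n<b$ is symmetric. ∎
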